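\documentclass{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dr}{\mathcal{D}}
\newcommand{\df}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Reciprocal Control Barrier Functions under Common Noise and a Dimension Threshold for Simultaneous Safety}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reciprocal control barrier function keeps a stochastic system safe with probability one from each initial state. We ask whether the null set can be chosen independently of the initial state. We study the minimum-norm compensator of the barrier $h^{-p}$, $p\ge1$, on a smooth bounded safe set $\{h>0\}\subset\R^n$, for smooth input and noise fields and relative degree one on the boundary. The case $p=1$ is the design of Nishimura and Hoshino. If the $d$-dimensional noise has only nondegenerate tangencies with the boundary, we prove that all initial states are safe simultaneously when $2p\ge n-1$ or $2p>d$. Whenever $2p<\min(d,n-1)$, we give such a system, with additive noise and a round obstacle, in which almost surely some initial state collides. Under these assumptions, the design with $p=1$ is therefore simultaneously safe up to dimension three and can fail in dimension four. Finally, a small offset in the barrier inequality gives simultaneous safety in every dimension, with no condition on tangencies.
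\end{abstract}

\section{Introduction}

Machines that work in the same environment often receive the same disturbance, as a fleet of aerial vehicles receives the same wind. A single machine whose state is only known to lie in a set is in a similar position, because one noise path moves all the candidate states. In such problems, a safety guarantee should concern a whole set of trajectories.

A standard tool for safety is the control barrier function (CBF) \cite{ames}. Clark \cite{clark} extends reciprocal and zeroing CBFs to diffusions, and So et al.\ \cite{so} show that the zeroing version does not give safety with probability one. Nishimura and Hoshino \cite{nh} introduce the almost sure reciprocal CBF (AS-RCBF) $1/h$ and derive an explicit compensator from it. Wang et al.\ \cite{wang} obtain almost sure invariance from Doob's transform. All these guarantees fix the initial state first. Since there are uncountably many initial states, almost every noise path might still drive some of them to the boundary.

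In probability theory, the absence of such states is called strong completeness. Elworthy \cite{elworthy} observes that it fails for Brownian motion in the punctured plane. Li and Scheutzow \cite{ls} give a counterexample with bounded smooth coefficients, and further mechanisms appear in \cite{leimbach,ces}. Taniguchi \cite{taniguchi} and Li \cite{li} give sufficient conditions in terms of the derivative flow. Li also introduces completeness for sets of a given integer dimension, which Scheutzow and Schulze \cite{ss} extend to fractional dimension. The closest general result for domains is that of Cox et al.\ \cite{chj}. It yields a continuous version of the solution with values in the \emph{closure} of the domain, and so does not decide whether the boundary is touched. To our knowledge, this question has not been studied for CBFs.

In this paper, we answer it for the compensator of \cite{nh} and its analogue for the barrier $h^{-p}$, $p\ge1$. The safe set is smooth and bounded, and the input acts transversally to its boundary. First, if the tangencies of the noise with the boundary are nondegenerate, we prove that every Lipschitz family of initial states with at most $2p$ parameters is simultaneously safe. The whole safe set is then simultaneously safe if $2p\ge n-1$. The case of equality is included, and it is the one needed for $p=1$ in three-dimensional space. Second, we locate all possible collisions. This gives the condition $2p>d$ on the number of noise channels under the same nondegeneracy, and a modified compensator that needs neither condition. Third, we show that simultaneous safety can fail whenever $2p<\min(d,n-1)$. Among the triples $(p,n,d)$, only those with $2p=d<n-1$ remain undecided.

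Section~\ref{sec:pre} describes the system and its flow. Section~\ref{sec:mot} shows in a simple model how unsafe initial states arise. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. The proofs are collected in the Appendix.

\section{Preliminary}\label{sec:pre}

\subsection{Notations}

We write $L_Fy=(\partial y/\partial x)F$ and $s_+=\max(s,0)$. The norm $|\cdot|$ is the Euclidean or Frobenius norm, $e_1,\dots,e_n$ is the standard basis, and $\mathbb B(x,\rho)$ is a closed ball. The process $W$ is a $d$-dimensional standard Wiener process. The drift and diffusion coefficient of an It\^o process $V$ are denoted by $\dr V$ and $\df V$, so that $dV=\dr V\,dt+\df V\cdot dW$. Positive constants $c$ and $C$ may change from line to line.

\subsection{Target system, the compensator, and the flow}

We consider the system
\begin{align}\label{eq:sys}
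dX_t=\{f(X_t)+g(X_t)(u_o(X_t)+u)\}dt+\sigma(X_t)dW_t
\end{align}
in $\R^n$, with a pre-input $u_o$, a compensator $u\in\R^m$ and a safe set $\chi=\{h>0\}$. Fix $p\ge1$, $\gamma>0$ and an offset $\theta\ge0$. \emph{The offset is zero unless stated otherwise.} Put
\begin{align*}
&a=\frac{p+1}2,\qquad b=(L_\sigma h)^T,\qquad A=a|b|^2+\theta,\\
&I=L_{f+gu_o}h+\frac12\mathrm{tr}[\sigma\sigma^T\nabla^2h],\qquad J=\frac Ah-\gamma h .
\end{align*}
Our standing assumptions are the following.
\begin{description}
\item[(A1)] $f,u_o$ are locally Lipschitz, $g,\sigma,h$ are $C^\infty$, and $\chi$ is nonempty and bounded.
\item[(A2)] $L_gh\ne0$ on $\partial\chi$.
\item[(A3)] $I>J$ at every point of $\chi$ where $L_gh=0$.
\end{description}
The compensator is
\begin{align}\label{eq:phi}
u=\phi=(J-I)_+\frac{(L_gh)^T}{|L_gh|^2},
\end{align}
with $\phi=0$ where $L_gh=0$. It is locally Lipschitz in $\chi$, and in closed loop
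\begin{align}\label{eq:h}
dh=\max(I,J)\,dt+b\cdot dW .
\end{align}
It\^o's formula gives $\dr(h^{-p})\le p\gamma h^{-p}$. Hence the solution from each fixed $x\in\chi$ stays in $\chi$ forever with probability one. For $\theta=0$, $\phi$ is the smallest input that achieves this inequality. If also $p=1$, then $\phi$ is the compensator $\phi_N$ of \cite[Corollary~1]{nh}, and (A3) is the hypothesis made there.

We now drive all initial states by the same $W$.

\begin{lemma}\label{lem:flow}
Assume (A1)--(A3) with $\theta\ge0$. The closed-loop solutions have a version $X_t(x)\in\overline\chi$ that is continuous in $(t,x)\in[0,\infty)\times\chi$. On compact sets, it is H\"older continuous of every order below $1/2$ in $t$ and below $1$ in $x$. If
\begin{align*}
\tau(x)=\inf\{t\ge0\mid X_t(x)\in\partial\chi\},
\end{align*}
then almost surely, for every $t$, the map $X_t$ is injective on $\{\tau>t\}$.
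\end{lemma}

\section{Motivating Example}\label{sec:mot}

\subsection{A scalar system}

For $n=1$, the flow preserves order. Each trajectory is enclosed between two trajectories with rational initial states, so one null set serves all initial states. The question therefore arises only in higher dimension.

\subsection{Flight over a hill}

Let the wind move the horizontal position $y\in\R^d$ of a vehicle, while the pilot commands a descent:
\begin{align*}
dy=dW,\qquad \dot z=-d+u,\qquad h=z+|y|^2/2 .
\end{align*}
In this model only, the safe set is unbounded and $\gamma=0$. Since $I=-d/2<J$, the compensator is always active. The trajectory from $(y,1)$ solves
\begin{align}\label{eq:model}
\dot z=\frac{a|y+W_t|^2}{h_t(y)}-\frac d2,\qquad h_t(y)=z+\frac{|y+W_t|^2}2 .
\end{align}
The term $-d/2$ appears because the compensator expects the wind to carry the vehicle off the summit. However, at any time some initial state is exactly above the summit.

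\begin{proposition}\label{prop:model}
Let $d-2<2p<d$, and let $E\subset\R^d$ be compact with Hausdorff dimension greater than $2p$. With positive probability, $h_t(y)$ in \eqref{eq:model} reaches zero in finite time for some $y\in E$.
\end{proposition}

To see this, suppose that almost surely no such $y$ exists. At a point with $z=0$ and $h>0$ we have $\dot z=p+1-d/2>0$. Hence $z$ stays positive, and $h_t(y)\ge|y+W_t|^2/2$. Frostman's lemma \cite{mattila} gives a probability measure $\mu$ on $E$ with $\mu(\mathbb B(w,\rho))\le C\rho^s$ for all balls and some $s>2p$. Therefore
\begin{align}\label{eq:mass}
Z_t:=\int h_t(y)^{-p}\mu(dy)\le2^p\int|y+W_t|^{-2p}\mu(dy)\le C .
\end{align}
Each $h_t(y)^{-p}$, stopped when $\min_Eh_t$ falls to $1/j$, is a bounded martingale. These stopping times tend to infinity with $j$, so bounded convergence gives $\EE Z_t=Z_0>0$. On the other hand, \eqref{eq:mass} gives $\EE Z_t\le Ct^{-p}\to0$, a contradiction.

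For $p=1$, three noise channels thus suffice to produce unsafe initial states. The integral in \eqref{eq:mass} also suggests that $2p$ is the critical dimension. We confirm this for general systems in the next section.

\section{Main Claim}\label{sec:main}

\subsection{Definitions of simultaneous safety and nondegenerate tangency}

\begin{definition}
A set $E\subset\chi$ is \emph{simultaneously safe} if, with probability one, $\tau(x)=\infty$ for all $x\in E$.
\end{definition}

For compact $E$, this means that on each finite time interval the clearance $h$ of a fleet started in $E$ has a positive random lower bound, whatever the size of the fleet.

The noise is tangent to the boundary on the set $\mathcal T=\{x\in\partial\chi\mid b(x)=0\}$. Let $M=L_\sigma b$, which is the $d\times d$ matrix with entries $M_{ij}=L_{\sigma_j}L_{\sigma_i}h$. Tangencies are called \emph{nondegenerate} if the following condition holds.
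\begin{description}
\item[(N)] $M(x)$ is not the zero matrix at any $x\in\mathcal T$.
\end{description}

\begin{definition}
A compact set $E$ is \emph{$s$-small} if it carries a finite Borel measure $\mu$ with $\mu(\mathbb B(x,\rho))\ge\rho^s$ for all $x\in E$ and $\rho\in(0,1]$.
\end{definition}

Examples are compact submanifolds of dimension at most $s$, Lipschitz images of $[0,1]^k$ with $k\le s$, and compact sets of upper box dimension less than $s$.

\subsection{Simultaneous safety up to the critical dimension}

A single trajectory reaches $\{h\le\epsilon\}$ in bounded time with probability $O(\epsilon^p)$. Lemma~\ref{lem:flow} and a union bound therefore handle sets of box dimension less than $p$. Our first theorem doubles this dimension and includes the endpoint.

\begin{theorem}\label{thm:small}
Under (A1)--(A3) and (N), every $2p$-small compact subset of $\chi$ is simultaneously safe.
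\end{theorem}

\begin{corollary}\label{cor:dim}
Under (A1)--(A3) and (N), the whole set $\chi$ is simultaneously safe if $2p\ge n-1$. In particular, this holds for $p=1$ and $n\le3$.
\end{corollary}

\subsection{Location of collisions and safety-critical control design}

The next result holds in every dimension and does not assume (N).

\begin{theorem}\label{thm:where}
Assume (A1)--(A3) with $\theta\ge0$. With probability one, for every $x\in\chi$ with $\tau(x)<\infty$, the point $x^*=X_{\tau(x)}(x)$ has the following properties:
\begin{description}
\item[(i)] $A(x^*)=0$, that is, $\theta=0$ and $x^*\in\mathcal T$;
\item[(ii)] either $M(x^*)=0$ or $\operatorname{rank}M(x^*)\ge2p$.
\end{description}
\end{theorem}

The following design rules are immediate consequences.

\begin{corollary}\label{cor:design}
Under (A1)--(A3), $\chi$ is simultaneously safe in each of these cases:
\begin{description}
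\item[(a)] $\mathcal T$ is empty, as happens when $\sigma\sigma^T$ is positive definite on $\partial\chi$;
\item[(b)] (N) holds and $2p>d$;
\item[(c)] $\theta>0$.
\end{description}
\end{corollary}

\begin{remark}
By (A2), the set $\{x\in\chi\mid L_gh=0\}$ is compact. Thus, if (A3) holds for $\theta=0$, it holds for all small $\theta>0$, and design (c) is available.
\end{remark}

\subsection{Sharpness}

\begin{theorem}\label{thm:fail}
Let $k=\min(d,n-1)$, $1\le p<k/2$ and $\gamma>0$. The system of Subsection~\ref{sub:round} has constant $\sigma$ and satisfies (A1)--(A3) and (N), but
\begin{align*}
\inf_{x\in\chi}\tau(x)=0\quad\text{with probability one.}
\end{align*}
If moreover $2p\ge k-2$, then for every $s\in(2p,k)$ some $s$-small compact subset of $\chi$ is not simultaneously safe.
\end{theorem}

Hence, for every $p\ge1$, the bounds in Theorem~\ref{thm:small} and Corollary~\ref{cor:dim} cannot be improved in general.

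\begin{remark}
Theorem~\ref{thm:fail} is consistent with \cite{nh}. The unsafe initial states depend on the noise path, and by Fubini's theorem they almost surely have zero volume.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{The motivating example in a bounded safe set}\label{sub:round}

Let $n\ge2$ and $k=\min(d,n-1)$, and write $y=(x_1,\dots,x_k)$. Take $h(x)=H(|x|)$, where $H$ is smooth and positive exactly on $(1,3)$, and $H(s)=(s^2-1)/2$ for $s\le3/2$. Let $H$ be constant on one closed interval of positive length in $(3/2,3)$, with $H'\ne0$ on the rest of $[1,3]$. The safe set is a spherical shell around the unit ball. Put
\begin{align*}
f=0,\quad g=\mathrm{diag}(\psi,\dots,\psi,1),\quad u_o=-ke_n,\quad\sigma=(e_1,\dots,e_k,0,\dots,0),
\end{align*}
where $\psi$ is smooth and vanishes exactly on $\mathbb B(e_n,1/2)$. Thus only the altitude is controlled near the top of the obstacle.

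On $\mathbb B(e_n,1/2)$ we have $\partial h/\partial x_n\ge1/2$. Hence, in $\overline\chi$, $L_gh$ vanishes only where $H$ is constant, and there $I=0>-\gamma h=J$. The set $\mathcal T$ consists of the boundary points with $y=0$. At these points, $M$ is $H'(|x|)/|x|$ times a projection of rank $k$. So (A1)--(A3) and (N) hold for all $p$ and $\gamma$.

For $d=n-1$, Corollary~\ref{cor:dim} and Theorem~\ref{thm:fail} give a complete answer:
\begin{align*}
\chi\text{ is simultaneously safe}\iff 2p\ge n-1 .
\end{align*}
The barrier $1/h$ succeeds for $n=3$ and fails for $n=4$. In the latter case, either $p=3/2$ or any offset $0<\theta<\gamma(\max h)^2$ removes the failure.

\subsection{Additive noise in a curved domain}

Let $g$ be the identity matrix and let $\sigma=G\ne0$ be constant. Assume (A1), (A3) and $\nabla h\ne0$ on $\partial\chi$. On $\mathcal T$, the columns of $G$ are tangent to $\partial\chi$ and $M=G^T\nabla^2h\,G$. Therefore (N) holds if each component of $\partial\chi$ has a definite second fundamental form, as for an ellipsoidal room with disjoint ellipsoidal obstacles. For any locally Lipschitz pre-input, the compensator with $p=1$ then makes $\chi$ simultaneously safe if $n\le3$, if $d=1$, or if $G$ has rank $n$.

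\section{Concluding Remarks}\label{sec:con}

We have shown that the almost sure guarantee of a reciprocal CBF need not hold for all initial states at once. Under (A1)--(A3) and (N), the exact condition in terms of the state dimension is $2p\ge n-1$, and a positive offset makes both this condition and (N) unnecessary. For zero offset, we have not decided the case $2p=d<n-1$, nor what happens at tangencies with $M=0$. Boundary points where $L_gh=0$ are also outside our analysis. They occur for the Brockett integrator on a ball, so nonholonomic systems are a natural next subject.

\appendix
\section{Appendix: Proofs}

Multiplying $h$ by a positive constant, and $\theta$ by its square, does not change $\phi$. Except in the last subsection, we may therefore assume $h\le1$ on $\chi$. We fix a horizon $T$, on which constants may depend. Functions are evaluated along $X=X_t(x)$, and a prime denotes evaluation along $X'=X_t(x')$.

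We use two standard facts. For a positive It\^o process,
\begin{align}\label{eq:log}
\dr V/V=\dr\log V+\tfrac12|\df\log V|^2 .
\end{align}
If $V,G_1,G_2\ge0$ and $\dr V\le CV+G_1-G_2$, then localization and Fatou's lemma give, for stopping times $S\le S'\le T$,
\begin{align}\label{eq:dynkin}
\EE\Big[V_{S'}+\int_S^{S'}G_2\,dt\,\Big|\,\mathcal F_S\Big]\le CV_S+C\,\EE\Big[\int_S^{S'}G_1\,dt\,\Big|\,\mathcal F_S\Big].
\end{align}

\subsection{Proof of Lemma~\ref{lem:flow}}

We use the two-point method of \cite{chj,ss}, in coordinates that isolate the singular drift. This drift is $(J-I)_+v$, where $v=g(L_gh)^T/|L_gh|^2$ and $L_vh=1$. By (A2) and (A3), $v$ is bounded on $\{J\ge I\}$. Let $\Phi_s$ be the flow of a smooth compactly supported field that equals $v$ near $\partial\chi$, and set
\begin{align*}
Y(x)=\Phi_{-h(x)}(x).
\end{align*}
Since $x=\Phi_{h(x)}(Y(x))$, the map $(h,Y)$ is bi-Lipschitz on $\overline\chi$. Moreover, $|Y(x)-x|\le Ch(x)$, and $L_vY=0$ near $\partial\chi$. Hence the drift and diffusion coefficient of $Y(X_t)$ are Lipschitz functions of $X_t\in\overline\chi$.

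The drift in \eqref{eq:h} is one-sided Lipschitz. Indeed,
\begin{align*}
(h-h')\Big(\frac{|b|^2}h-\frac{|b'|^2}{h'}\Big)=|b|^2+|b'|^2-\frac{h'}h|b|^2-\frac h{h'}|b'|^2\le|b-b'|^2 ,
\end{align*}
the function $\theta/h$ is nonincreasing in $h$, and $\max(I,J)-\max(I',J')$ lies between $I-I'$ and $J-J'$. For any positive $\delta\ge|x-x'|^2$, define
\begin{align*}
r^2=|h-h'|^2+|Y-Y'|^2+\delta .
\end{align*}
We obtain $\dr(r^2)\le Cr^2$ and $|\df(r^2)|\le Cr^2$. Consequently,
\begin{align}\label{eq:r}
\dr\log r\le C,\quad|\df\log r|\le C,\quad|X-X'|\le Cr,\quad r_0\le C\sqrt\delta .
\end{align}
It follows that $\EE|X_t-X_t'|^q\le C_q|x-x'|^q$ for all $q\ge2$.

For time increments, \eqref{eq:h} gives
\begin{align}\label{eq:lower}
h_t-h_s\ge\int_s^tb\cdot dW-\gamma(t-s).
\end{align}
Since $(h_t-h_s)_+\le h_t$, the drift of $(h_t-h_s)_+^q$ is at most $C_q(h_t-h_s)_+^{q-2}$, which is read as $C_q$ for $q=2$. Induction over even $q$, together with Burkholder's inequality for \eqref{eq:lower} and for $Y$, yields $\EE|X_t-X_s|^q\le C_q|t-s|^{q/2}$. Kolmogorov's theorem now gives the required version.

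Until $h$ falls to $1/j$, the solution agrees with that of an equation with globally Lipschitz coefficients. This holds for rational initial states, and hence for all of them by continuity. Such an equation generates a flow of homeomorphisms \cite[Theorem~4.5.1]{kunita}, which proves injectivity. \qed

\subsection{Proof of Theorem~\ref{thm:small}}

Let $E$ be $2p$-small. We first replace $h$ by a smaller process whose drift contains no maximum. For $x\in E$, let $R=R_t(x)$ solve
\begin{align*}
dR=\Big\{\frac{a|b|^2}R+h-(\gamma+1)R\Big\}dt+b\cdot dW,\qquad R_0=\min_Eh .
\end{align*}
Put $\beta=b/R$ and $\lambda=1/R+|\beta|^2$. Then
\begin{align}\label{eq:logR}
d\log R=\Big\{\frac p2|\beta|^2+\frac hR-\gamma-1\Big\}dt+\beta\cdot dW .
\end{align}
Thus $\dr(R^{-p})\le CR^{-p}$, and $R$ stays positive. By \eqref{eq:h}, $R-h$ is absolutely continuous and decreases whenever it is positive. Hence $R\le h\le1$. Let $S_\epsilon=S_\epsilon(x)$ be the first time at which $R\le\epsilon$. The constants below do not depend on $x,x',\delta$ or $\epsilon$.

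The first lemma is the only place where (N) is used.

\begin{lemma}\label{lem:occ}
The process $\Theta=(1-|b|^2/R)_+^3$ satisfies
\begin{align}\label{eq:Theta}
\dr\Theta\le\frac{h-c}R+C|\beta|^2,\qquad|\df\Theta|\le C|\beta| .
\end{align}
For all $q\ge0$ and $\epsilon>0$,
\begin{align}\label{eq:occ}
\EE\int_0^Tr^q\lambda\,\one\{\epsilon\le R\le2\epsilon\}\,dt\le C_q\,\delta^{q/2}\epsilon^p .
\end{align}
\end{lemma}

\begin{proof}
Let $\xi=|b|^2/R=R|\beta|^2$, so that $|b|^2\le\xi$. We have $db=\dr b\,dt+M\,dW$, where $|\dr b|\le C(1+|b|^2/h)\le C(1+\xi)$. It\^o's formula gives $R\,\df\xi=2M^Tb-\xi b$ and
\begin{align*}
R\,\dr\xi=|M|^2+2b\cdot\dr b+\xi\{(1-a)\xi-h+(\gamma+1)R\}-2b^TMb/R .
\end{align*}
For $\xi\le1$, this shows $R\,\dr\xi=|M|^2+O(\sqrt\xi)$ and $|\df\xi|\le C|\beta|$. Therefore $|\df\Theta|\le C|\beta|$ and $R\,\dr\Theta\le-|M|^2+C\sqrt\xi$. Both bounds also hold for $\xi>1$, because $M$ is bounded. By (N) and compactness, $h+|b|^2+|M|^2\ge2c$ on $\overline\chi$. Hence $R\,\dr\Theta\le h-c+C\xi$, which proves \eqref{eq:Theta}.

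Set $U=r^qR^{-p}$ and $V=r^qR^{-p+1/2}e^{\kappa\Theta}$, with $0<\kappa\le1/2$. By \eqref{eq:log} and \eqref{eq:r}, \eqref{eq:logR}, \eqref{eq:Theta},
\begin{align*}
\frac{\dr V}V\le C+C|\beta|-\Big(\frac{p-1/2}4-C\kappa\Big)|\beta|^2-\frac{c\kappa}R .
\end{align*}
For small $\kappa$, we obtain $\dr V\le(C-c\lambda)V$. Since $|\beta|\le\sqrt R\,\lambda$, we also have
\begin{align*}
\dr U\le C(1+|\beta|)U\le CU+C\lambda V .
\end{align*}
Thus $\dr(U+C_1V)\le C(U+C_1V)$ for a large constant $C_1$. By \eqref{eq:dynkin}, $\EE U_S\le C\delta^{q/2}$ for every stopping time $S\le T$. Apply \eqref{eq:dynkin} to $V$ from the time $S=S_{2\epsilon}\wedge T$:
\begin{align*}
\EE\int_S^T\lambda V\,dt\le C\,\EE[V_S;\,S<T]\le C\sqrt\epsilon\,\EE U_S\le C\sqrt\epsilon\,\delta^{q/2}.
\end{align*}
Since $V\ge cr^q\epsilon^{-p+1/2}$ when $R\le2\epsilon$, this proves \eqref{eq:occ}.
\end{proof}

The second lemma says that a trajectory cannot come close to the boundary without its neighbours doing so.

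\begin{lemma}\label{lem:pair}
Let $\epsilon<R_0$ and $q=2p+1/2$. For $0<\vartheta\le1$,
\begin{align}\label{eq:near}
\PP[S_\epsilon\le T,\ R'_{S_\epsilon}>(1+\vartheta)\epsilon]\le C\vartheta^{-q}(\delta/\epsilon)^{q/2}\epsilon^p .
\end{align}
If $\delta\ge\epsilon$ and $\Lambda\ge4$, then
\begin{align}\label{eq:far}
\PP[S_\epsilon\le T,\ R'_{S_\epsilon}>\Lambda\delta]\le C\Lambda^{-1/2}\epsilon^p .
\end{align}
\end{lemma}

\begin{proof}
Let $\Delta=R'-R$. Then $\Delta_0=0$ and $|\df\Delta|\le Cr$. Convexity of $(b,R)\mapsto|b|^2/R$ gives
\begin{align*}
\frac{|b'|^2}{R'}-\frac{|b|^2}R\le2\beta'\cdot(b'-b)-|\beta'|^2\Delta .
\end{align*}
On $\{\Delta>0\}$, put $\omega=r/\Delta$. Then $\dr\log\Delta\le-a|\beta'|^2+C\omega|\beta'|+C\omega$. Consider
\begin{align*}
F=(\Delta_+/R')^qe^{\kappa\Theta'}.
\end{align*}
When we compute $\dr F/F$ by \eqref{eq:log}, the coefficient of $|\beta'|^2$ is at most
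\begin{align*}
-qa-\frac{qp}2+\frac{q^2}2+C\kappa=-\frac q4+C\kappa .
\end{align*}
The terms in $1/R'$ are at most $\{-qh'+\kappa(h'-c)\}/R'$. For small $\kappa$, Young's inequality therefore gives $\dr F/F\le C-c/R'+C\omega^2$. The sum of the last two terms is positive only if $\Delta^2\le Cr^2R'$. As $q>2$, it follows that
\begin{align*}
\dr F\le CF+Cr^q(R')^{-q/2}\lambda'\,\one\{\Delta>0\}.
\end{align*}
Before $S_\epsilon$, the inequality $\Delta>0$ implies $R'>\epsilon$. By \eqref{eq:dynkin}, and \eqref{eq:occ} applied to $R'$,
\begin{align*}
\EE F_{S_\epsilon\wedge T}\le C\delta^{q/2}\sum_{j\ge0}(2^j\epsilon)^{p-q/2}\le C\delta^{q/2}\epsilon^{p-q/2}.
\end{align*}
On the event in \eqref{eq:near} we have $F_{S_\epsilon}\ge(\vartheta/2)^q$. This proves \eqref{eq:near}.

For \eqref{eq:far}, we use instead
\begin{align*}
F=R^{-p}(R')^{-\alpha}(\Delta-\delta)_+^2,
\end{align*}
with $\alpha\in(1,3/2]$ to be chosen. It\^o's formula applies because $s_+^2$ has a Lipschitz derivative, and $\dr F=0$ on $\{\Delta\le\delta\}$. On $\{\Delta>\delta\}$, put $\omega=r/(\Delta-\delta)$ and $s=R/R'\in(0,1)$. Then $|\beta'-s\beta|\le C\omega$, and
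\begin{align*}
\frac{|b'|^2}{R'}-\frac{|b|^2}R=2s\beta\cdot(b'-b)+\frac{|b'-b|^2}{R'}-s|\beta|^2\Delta .
\end{align*}
Hence
\begin{align*}
&\dr\log F\le-\Big\{\frac{p^2}2+\frac{\alpha p}2s^2+(p+1)s\Big\}|\beta|^2+C(1+\omega|\beta|+\omega^2),\\
&|\df\log F|\le(p+\alpha s)|\beta|+C\omega .
\end{align*}
The coefficient of $|\beta|^2$ in $\dr F/F$ is thus at most $s\{p\alpha-p-1+\alpha(\alpha-p)s/2\}$. Since $p\ge1$, we can fix $\alpha>1$ so that this is at most $-s/2$ for all $s\in(0,1)$. Then
\begin{align*}
\dr F/F\le C+C\omega^2+C\min(\omega^2/s,\ \omega|\beta|),
\end{align*}
and therefore
\begin{align*}
\dr F\le CF+CR^{-p}\big\{r^2(R')^{-\alpha}+(R')^{1-\alpha}\min(r^2/R,\ r|\beta|)\big\}.
\end{align*}
Here $R'\ge\max(R,\delta)$. If $R\ge\delta$, the expression in braces is at most $2r^2R^{1-\alpha}\lambda$. If $R<\delta$, we use $1\le R\lambda$, $|\beta|\le\sqrt R\,\lambda$ and $r\ge\sqrt\delta$ to bound it by $2r^2\delta^{1-\alpha}(R/\delta)^{1/2}\lambda$. In both cases,
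\begin{align*}
\dr F\le CF+C\delta^{1-\alpha}r^2\lambda R^{-p}\min(R/\delta,\ \delta/R)^{\alpha-1}.
\end{align*}
Summing \eqref{eq:occ} over the levels $2^j\delta$, $j\in\mathbb Z$, we obtain $\EE F_{S_\epsilon\wedge T}\le C\delta^{2-\alpha}$. On the event in \eqref{eq:far} we have $F_{S_\epsilon}\ge\epsilon^{-p}(\Lambda\delta)^{2-\alpha}/4$. This proves \eqref{eq:far}.
\end{proof}

We now prove the theorem. A chaining argument reduces $E$ to a finite net. At the critical dimension, the union bound over this net is only of order one. We improve it by showing that a close approach forces a supermartingale to be large, in the spirit of the size-biasing method for branching processes \cite{lpp}.

Fix $\rho\in(0,1)$ and a small $\epsilon$. Let $E_j$ be a maximal $\rho2^{-j}\sqrt\epsilon$-separated subset of $E$. Since $E$ is $2p$-small,
\begin{align*}
\#E_j\le C(\rho2^{-j})^{-2p}\epsilon^{-p}.
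\end{align*}
Put $\epsilon_j=(1+2^{-j/(4q)})\epsilon$, and assign to each $x\in E_{j+1}$ a nearest point $x'\in E_j$. By \eqref{eq:near}, the probability that $S_{\epsilon_{j+1}}(x)\le T<S_{\epsilon_j}(x')$ for some $j$ and some such pair is at most
\begin{align*}
C\sum_{j\ge0}2^{j/4}(\rho2^{-j})^{q-2p}\le C\rho^{1/2}.
\end{align*}
Suppose that $\tau\le T$ somewhere in $E$. By continuity of $X$ and $R\le h$, we have $S_\epsilon(x)\le T$ for some point $x$ of some $E_j$. Outside the event just estimated, we pass through $E_{j-1},\dots,E_0$ and find $x\in E_0$ with $S_{2\epsilon}(x)\le T$.

Let $\mu_\epsilon$ be the image of $\mu$ under a Borel nearest-point map $E\to E_0$, and let
\begin{align*}
Z_t=\sum_{x'\in E_0}\mu_\epsilon(x')R_t(x')^{-p}.
\end{align*}
Since $\dr Z\le CZ$ and $Z_0=\mu(E)R_0^{-p}$, we have $\PP[\sup_{t\le T}Z_t>L]\le C/L$. Fix $x\in E_0$. Put $\delta(x')=|x-x'|^2+2\epsilon$, and give $x'\in E_0$ the weight $\mu_\epsilon(x')\delta(x')^{-p}$. The total weight is at least
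\begin{align*}
c\int\frac{\mu(dy)}{(|x-y|^2+\epsilon)^p}\ge c\int_{\sqrt\epsilon}^1\frac{\mu(\mathbb B(x,s))}{s^{2p+1}}\,ds\ge c\log\frac1\epsilon .
\end{align*}
Suppose that $S=S_{2\epsilon}(x)\le T$ and $Z_S\le L$. The points with $R_S(x')\le\Lambda\delta(x')$ then have total weight at most $\Lambda^pL$. For small $\epsilon$, the remaining points carry at least half of the weight. By \eqref{eq:far} and Markov's inequality, this has probability at most $C\Lambda^{-1/2}\epsilon^p$. Summing over $x\in E_0$, we conclude that
\begin{align*}
\PP[\tau(x)\le T\text{ for some }x\in E]\le C\rho^{1/2}+C/L+C\rho^{-2p}\Lambda^{-1/2}.
\end{align*}
Let $\Lambda\to\infty$, then $L\to\infty$ and $\rho\to0$. \qed

\subsection{Proof of Corollary~\ref{cor:dim}}

Take $\ell>0$ so small that $\nabla h\ne0$ on $\{0<h\le\ell\}$. The hypersurface $E=\{h=\ell\}$ is $2p$-small, so it is simultaneously safe. Suppose that the continuous function
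\begin{align*}
m(t)=\min\{h(X_t(x))\mid h(x)\ge\ell\}
\end{align*}
has a first zero $t^*$. For $t<t^*$ close to $t^*$, the value $m(t)$ is smaller than the minimum of $h\circ X$ on $[0,t^*]\times E$. It is therefore less than $\ell$, and is attained in $\{h>\ell\}$. By Lemma~\ref{lem:flow} and invariance of domain, $X_t(\{h>\ell\})$ is open. Thus $h$ has a local minimum with value in $(0,\ell)$, a contradiction. Let $\ell\to0$ along a sequence. \qed

\subsection{Proof of Theorem~\ref{thm:where}\,(i)}

Fix a compact set $K\subset\chi$, a time $t_0<T$ and $c_0>0$. By continuity and countability, it suffices to exclude the following event: some $x_0\in K$ has $\tau(x_0)\in(t_0,T]$, $h(X_{t_0}(x_0))\ge2c_0$, and $A(X_t(x_0))\ge2c_0$ on $[t_0,\tau(x_0)]$.

Let $\rho=\epsilon^{1/(16n)}$. For each $x$ in a $\rho^4$-net of $K$, solve
\begin{align*}
dR=\Big\{\frac{3A}{4R}-\gamma R\Big\}dt+b\cdot dW,\qquad R_{t_0}=c_0 .
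\end{align*}
Since $A\ge|b|^2$, we have $\dr(R^{-1/2})\le CR^{-1/2}$. The net has $O(\epsilon^{-1/4})$ points. Hence, except with probability $O(\epsilon^{1/4})$, all these processes exceed $\epsilon$ on $[t_0,T]$.

Next, let $x'$ range over an $\epsilon^4$-net of $K$, and let $x$ be a nearest point of the first net. Put $\Xi=1-h'/R$. When $\Xi>0$, $A'\ge c_0$ and $|X-X'|\le\rho$, It\^o's formula gives $R|\df\Xi|\le C(\rho+\Xi)$ and
\begin{align*}
R^2\dr\Xi\le-\frac{A'}{1-\Xi}+\frac34(1-\Xi)A+b\cdot\{b'-(1-\Xi)b\}\le-\frac{c_0}4+C(\rho+\Xi).
\end{align*}
For $q>2$, it follows that
\begin{align*}
\dr(\Xi_+^q)\le qR^{-2}\Xi_+^{q-2}\{-c_0\Xi/4+C_q(\rho^2+\Xi^2)\}.
\end{align*}
There is a constant $\Xi_*\in(0,1/2]$, depending on $q$, such that the right side is at most $C_q\rho^{2q-2}R^{-2}$ for $\Xi\le\Xi_*$. On $\{h'_{t_0}\ge c_0\}$ we have $\Xi_{t_0}\le0$. On this event, stop when $t=T$, $R\le\epsilon$, $A'\le c_0$ or $|X-X'|\ge\rho$. The probability that $\Xi$ reaches $\Xi_*$ by that time is at most $C_q\rho^{2q-2}\epsilon^{-2}$. For large $q$, the sum of these probabilities over all $x'$ tends to zero with $\epsilon$.

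On the event to be excluded, take $x'$ nearest to $x_0$. For all small $\epsilon$, Lemma~\ref{lem:flow} gives $|X-X'|<\rho$ and $A'>c_0$ on $[t_0,\tau(x_0)]$, as well as $h'_{t_0}\ge c_0$ and $h'_{\tau(x_0)}<\epsilon/2$. Hence either $R$ reaches $\epsilon$, or $\Xi$ reaches $\Xi_*$ before stopping. Both alternatives have vanishing probability. \qed

\subsection{Proof of Theorem~\ref{thm:where}\,(ii)}

By (i), we may assume $\theta=0$. Fix a compact set $K\subset\chi$, an integer $1\le k<2p$ and $c_0\in(0,1)$. Let $\mathcal M$ be the set of $d\times d$ matrices with rank at most $k$ and norm in $[c_0,1/c_0]$. It suffices to exclude the event $\mathcal H$ that some $x_0\in K$ has $\tau=\tau(x_0)\in[c_0,T]$, $x^*\in\mathcal T$ and $M(x^*)\in\mathcal M$. We show that such a collision forces many independent rare events of the noise.

\emph{Step 1: a model process.} Choose $p_1\in(k/2,p)$ and $a_1\in((p_1+1)/2,a)$. Given $\tilde M\in\mathcal M$, $b_0\in\R^d\setminus\{0\}$ and $s_1>0$, put $\tilde b_u=b_0+\tilde MW_u$. Let $R$ start at $s_1$ and solve
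\begin{align*}
dR=\Big\{\frac{a_1|\tilde b|^2}R-\frac{\kappa c_0^2}2\Big\}du+\tilde b\cdot dW,
\end{align*}
with upward reflection at $s_1$. Apart from the reflection, the process $\hat R=R+\kappa|\tilde b|^2$ has drift at least $a_1|\tilde b|^2/\hat R+\kappa c_0^2/2$. Its diffusion coefficient has norm at most $(1+2\kappa/c_0)|\tilde b|$. For a small fixed $\kappa>0$, we therefore have $\dr(\hat R^{-p_1})\le-c\hat R^{-p_1-1}$, and the reflection only decreases $\hat R^{-p_1}$. Hence
\begin{align}\label{eq:green}
\int_0^\infty\PP[\hat R_u\le\ell]\,du\le C\ell^{p_1+1}|b_0|^{-2p_1}.
\end{align}

\emph{Step 2: independent rare events.} Let $\iota\to0$ through powers of $1/2$. We choose below a constant $\nu\in(0,1/4)$ and integers $L$ and $N$, all independent of $\iota$. For $i=2,\dots,N+1$, put $s=\iota^i$ and $s_1=\iota s$. Let $\mathcal B$ be an $\iota^\nu\sqrt{s_1}$-net of
\begin{align*}
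\{b_0\in\operatorname{range}\tilde M\mid\iota^\nu\le|b_0|/\sqrt s\le\iota^{-\nu}\}
\end{align*}
with at most $C\iota^{-k/2-2k\nu}$ points. Set $\pi(u)=\sum_{b_0\in\mathcal B}\PP[\hat R_u\le\iota^{-\nu}s_1]$. By \eqref{eq:green}, for small $\nu$,
\begin{align*}
\int_0^\infty\pi(u)\,du\le Cs\,\iota^{1+p_1-k/2-(2k+3p_1+1)\nu}\le Cs\,\iota^{1+\nu}.
\end{align*}
Fix $L$ with $\nu(L-1)\ge2$. For $j=1,\dots,L$, we can choose $u_j\in[(2j-1)s/(4L),\,2js/(4L)]$ with $\pi(u_j)\le C\iota^{1+\nu}$.

For a deterministic time $t\ge c_0/2$, put $t_j=t-s_1-u_j$. Let $\mathcal G_i(t,\tilde M)$ be the event that at least one of the following occurs.
\begin{description}
\item[(G1)] $|\tilde M(W_{t_j}-W_{t_{j+1}})|\le2\iota^\nu\sqrt s$ for all $j<L$.
\item[(G2)] For some $j$ and $b_0\in\mathcal B$, the model process started at time $t_j$, driven by the increments of $W$, has $\hat R\le\iota^{-\nu}s_1$ at time $t-s_1$.
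\end{description}
The first alternative has probability $O(\iota^{\nu(L-1)})$, so $\PP[\mathcal G_i]\le C\iota^{1+\nu}$. The event $\mathcal G_i$ depends only on the increments of $W$ in $[t-\iota^i,t-\iota^{i+1}]$. Hence these events are independent for different $i$.

Put $s_*=\iota^{N+2}$. Let $t$ range over $s_*\mathbb Z\cap[c_0/2,T]$, and $\tilde M$ over an $\iota$-net of $\mathcal M$. The probability that all $N$ events occur for some pair $(t,\tilde M)$ is at most
\begin{align}\label{eq:union}
C\iota^{N(1+\nu)-N-2-d^2}.
\end{align}
We fix $N>(2+d^2)/\nu$, so that this tends to zero.

\emph{Step 3: approximation near a collision.} Write $U\lesssim V$ if, for every $\eta>0$, $U\le\iota^{-\eta}V$ for all small $\iota$. Consider polynomially many (in $1/\iota$) continuous martingales $Q$ with $\langle Q\rangle_T\le C$. Almost surely, uniformly over this family and over $0\le v\le w\le T$,
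\begin{align}\label{eq:modulus}
|Q_w-Q_v|\lesssim(\langle Q\rangle_w-\langle Q\rangle_v)^{1/2}+s_* .
\end{align}
Indeed, each $Q$ is a time-changed Brownian motion, whose H\"older norms of order below $1/2$ have all moments. So \eqref{eq:modulus} follows from the Borel--Cantelli lemma. All martingales used below are indexed by the grids of Step~2 and an $s_*^2$-net of $K$.

On $\mathcal H$, choose $x$ in this net nearest to $x_0$, the last grid time $t\le\tau$, and $\tilde M$ nearest to $M(x^*)$. We evaluate functions along $X(x)$. By Lemma~\ref{lem:flow}, $|X_\tau(x)-x^*|\lesssim s_*$. For $s\in\{\iota^2,\dots,\iota^{N+2}\}$ and $v\in[t-s,\tau]$, the same lemma gives $|X_v(x)-x^*|\lesssim\sqrt s$. Together with \eqref{eq:lower} and \eqref{eq:modulus}, this yields
\begin{align}\label{eq:size}
|b_v|^2\lesssim s,\qquad h_v\lesssim s .
\end{align}
The function $b\circ Y$ differs from $b$ by $O(h)$ and has bounded drift along $X$. Its diffusion matrix $L_\sigma(b\circ Y)$ is Lipschitz. It equals $M(x^*)$ at $x^*$, because $\sigma(x^*)$ is tangent to $\partial\chi$ and $b\circ Y=b$ on $\partial\chi$. Applying \eqref{eq:modulus} to $\int\{L_\sigma(b\circ Y)-\tilde M\}dW$, we get
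\begin{align}\label{eq:linear}
|b_v-\tilde M(W_v-W_\tau)|\lesssim(\sqrt s+\iota)\sqrt s\lesssim\iota\sqrt s .
\end{align}

\emph{Step 4: a collision forces every $\mathcal G_i$.} Fix $i$ and suppose that (G1) fails. For small $\iota$, some $j$ then satisfies
\begin{align*}
\iota^\nu\le|\tilde M(W_{t_j}-W_\tau)|/\sqrt s\le\iota^{-\nu}.
\end{align*}
Choose $b_0\in\mathcal B$ nearest to $\tilde M(W_{t_j}-W_\tau)$, and start the model process at $t_j$. By \eqref{eq:linear}, $|\tilde b-b|\le2\iota^\nu\sqrt{s_1}$ on $[t_j,t]$.

The process $\Gamma=R-h-s_1$ is negative at $t_j$. While $\Gamma>0$, there is no reflection, $R>\max(h,s_1)$, and
\begin{align*}
\dr\Gamma\le\frac{a_1|\tilde b|^2-a|b|^2}R-\frac{\kappa c_0^2}2+\gamma h\le C\frac{|\tilde b-b|^2}{s_1}-\frac{\kappa c_0^2}2+\gamma h\le-\frac{\kappa c_0^2}4 .
\end{align*}
Apply \eqref{eq:modulus} to $\int_{t_j}(\tilde b-b)\cdot dW$, stopped when $|\tilde b-b|\ge1$. Its increments over subintervals of $[t_j,t]$ of length $\ell$ are $\lesssim\sqrt{s_1\ell}+s_1$. Subtracting $\kappa c_0^2\ell/4$ and maximizing over $\ell$, we obtain $\Gamma\lesssim s_1$ on $[t_j,t]$. By \eqref{eq:size} with $s_1$ in place of $s$, it follows that $\hat R\lesssim s_1$ at time $t-s_1$. Hence (G2) holds.

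Thus, almost surely on $\mathcal H$, the event estimated in \eqref{eq:union} occurs for all small $\iota$. Therefore $\mathcal H$ is null. \qed

\subsection{Proof of Theorem~\ref{thm:fail}}

The assumptions were verified in Subsection~\ref{sub:round}. Here $W$ denotes the first $k$ components of the noise. In a neighbourhood of $e_n$ in $\chi$, we have $I=k/2-kx_n<-\gamma h\le J$. The compensator is therefore active and vertical there. While a trajectory remains in this neighbourhood, $y_t=y_0+W_t$, and $z=h-|y_t|^2/2$ solves
\begin{align}\label{eq:true}
\dot z=\frac{a|y_t|^2}{z+|y_t|^2/2}-\frac k2-\gamma h .
\end{align}
By continuity, this holds for all initial states simultaneously.

Take $s\in(\max(2p,k-2),k)$ and a self-similar Cantor set $E\subset\R^k$ of dimension $s$. This set is $s$-small. Choose $p_1$ with $\max(2p,k-2)<2p_1<s$. Let $\bar z$ solve the model equation \eqref{eq:model} in dimension $k$, with exponent $p_1$ and the same initial data as $z$. Scalar comparison with \eqref{eq:true} gives $z\le\bar z$ as long as both equations apply.

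For $\ell>0$, use the initial states
\begin{align*}
E_\ell=\{(\ell y,\,0,\,\sqrt{1+2\ell^2})\mid y\in E\},
\end{align*}
for which $z_0=\ell^2$. Let $\mathcal A_\ell$ be the event that $\sup_{t\le\ell^2T}|W_t|\le\ell T$ and that some model trajectory from these data reaches $h=0$ by time $\ell^2T$. By Brownian scaling, $\PP[\mathcal A_\ell]$ does not depend on $\ell$. By Proposition~\ref{prop:model}, it is positive for large $T$.

Since $\bar z>0$, its derivative is at most $p_1+1$. On $\mathcal A_\ell$, up to time $\ell^2T$ and before a collision, we thus have
\begin{align*}
|y_t|\le C\ell,\qquad-|y_t|^2/2<z\le\bar z\le C\ell^2 .
\end{align*}
For small $\ell$, the true trajectory therefore stays in the neighbourhood where \eqref{eq:true} holds, and it collides no later than the model trajectory. Hence $E_\ell$ is not simultaneously safe. If $2p\ge k-2$, every $s\in(2p,k)$ is admissible, which proves the second assertion.

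Finally, the event that $\mathcal A_{2^{-j}}$ occurs for infinitely many $j$ has positive probability, and it belongs to the germ $\sigma$-field of $W$ at time zero. By Blumenthal's zero--one law, it has probability one. On this event $\inf_x\tau(x)=0$. \qed

\end{document}
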